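\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\cB}{\mathcal B}
\newcommand{\cX}{\mathcal X}

\title{When More Data Need Never Hurt:\\
Sharp Thresholds for Monotone Learning with Unbounded Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learning rule is monotone if, under every distribution, its expected risk never rises with the sample size. The known general constructions need a bounded loss, and whether this can be avoided has been open. We show that the answer depends on the loss of a candidate minus the loss of a baseline, which must be negligible against the assumed moment. For regression with a convex loss $\phi(y-f(x))$ having regular tails, and no assumption beyond $\E\phi(Y)<\infty$, a monotone universally consistent rule exists if and only if $\phi'/\phi\to0$ in both tails. All convex power losses qualify, and exponential losses do not. Monotonicity with high probability along a data stream is attainable if and only if $\phi$ is Lipschitz. For linear least squares, no consistent estimator is monotone under second moments alone, but one exists under any prescribed superquadratic moment of the covariates. Finally, under squared loss every regression learner can be made monotone at additive cost $O(\E\max_{i\leq n}Y_i^2/n)$, and this order is optimal for every law of $|Y|$.
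\end{abstract}

\section{Introduction}
An additional training example can increase expected risk. Empirical risk minimization over linear predictors is not monotone from any sample size onward under the squared, absolute, or hinge loss \citep{loog2019}, and \citet{viering2019} asked how such behavior can provably be avoided. For classification error, \citet{pestov2022} and \citet{bousquet2022} built monotone universally consistent rules, answering a question of \citet{dgl1996}. For general bounded losses, \citet{mhammedi2021} obtained monotonicity with high probability and asked whether boundedness can be removed. None of these constructions covers the three unbounded losses in the original counterexamples.

The difficulty is that an unseen tail can carry almost all of the risk. We address it with an idea from test-time adaptation. \citet{ariq2026} decide whether to replace $h$ by $g$ from the paired contrast
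\begin{equation}
 D_P(g,h)=R_P(g)-R_P(h),
 \label{eq:contrast}
\end{equation}
and charge uncertainty only where the two predictors disagree. Their losses are bounded, so pairing serves to tighten a certificate. For an unbounded loss it can remove the leading tail term. For example, the identity
\begin{equation}
 (y-g)^2-(y-h)^2=g^2-h^2-2y(g-h)
 \label{eq:square}
\end{equation}
has no $y^2$ on its right side.

This paper contains four results: (i) a monotone wrapper for unbounded losses whose paired contrasts cancel in this way; (ii) a converse for convex losses, which yields exact growth thresholds for monotonicity in expectation and with high probability; (iii) the exact moment threshold for linear prediction under the three losses above; and (iv) the optimal cost of making an arbitrary regression learner monotone under squared loss. Paying for mistaken updates by a shrinking random degradation is an idea of \citet{bousquet2022}. Our task is to make that payment cover tails that the sample does not reveal.

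\section{Setting and Moment Interpretation}
Let $\cH$ be a hypothesis class, let $\ell:\cH\times\mathcal Z\to[0,\infty)$, and write $R_P(h)=\E_P\ell(h,Z)$. A \emph{rule} maps $n\geq1$ i.i.d.\ examples and an independent random seed to $\widehat h_n\in\cH$. Rules are jointly measurable in the sample, seed, and test point. The learning curve is $r_n(P)=\E R_P(\widehat h_n)\in[0,\infty]$.

Fix a baseline $h_0$ and a measurable \emph{moment function} $\Psi:\mathcal Z\to[1,\infty)$ with $\ell(h_0,\cdot)\leq\Psi$. Write $P\Psi=\E_P\Psi$. The admissible laws are
\[
 \cP_\Psi=\{P:P\Psi<\infty\}.
\]
The learner knows $\Psi$ but no bound on $P\Psi$. Each of the following properties is required for all $P\in\cP_\Psi$. A rule is
\begin{itemize}
\item \emph{consistent} if $r_n(P)\to\inf_{\cH}R_P$;
\item \emph{monotone} if $r_{n+1}(P)\leq r_n(P)$ for all $n\geq1$;
\item \emph{weakly monotone} if this holds for all $n\geq N_0$, with $N_0$ independent of $P$ \citep{loog2019};
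\item \emph{$(\varepsilon,N_0)$-pathwise monotone} if, along one data stream and with probability at least $1-\varepsilon$, $R_P(\widehat h_{n+1})\leq R_P(\widehat h_n)$ for all $n\geq N_0$.
\end{itemize}
Every monotone rule built below has $r_1(P)<\infty$. Some assumption on the class is unavoidable, even when cancellation as in~\eqref{eq:square} is available.

\begin{proposition}[A compact class forces unbiasedness]
\label{prop:compact}
Let $\cH=[-1,1]$ and $\ell(a,y)=(y-a)^2$ for $y\in\R$. No rule is consistent and weakly monotone, even on the laws with at most three atoms.
\end{proposition}
\begin{proof}
Let $P$ put mass $\theta$ at $2$ and $1-\theta$ at $0$, and let $n\geq N_0$. For $K\in\R$, apply monotonicity to $(1-\alpha)P+\alpha\delta_{K/\alpha}$. The second moment of $Y$ cancels in $r_{n+1}-r_n$. The outputs are bounded, so letting $\alpha\downarrow0$ gives
\[
 \E_P(\widehat a_{n+1}^2-\widehat a_n^2)
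 -2(2\theta+K)\,\E_P(\widehat a_{n+1}-\widehat a_n)\leq0 .
\]
Since $K$ is arbitrary, $\E_P\widehat a_n$ is constant for $n\geq N_0$. Consistency forces this constant to be $\min\{1,2\theta\}$. But $\E_P\widehat a_{N_0}$ is a polynomial in $\theta$.
\end{proof}

\section{Baseline-Relative Monotone Rules}
Fix subclasses $h_0\in\cH_1\subseteq\cH_2\subseteq\cdots\subseteq\cH$. We say that \emph{contrasts cancel} if for every $k$ and $\gamma>0$ there is $C<\infty$ such that
\begin{equation}
 |\ell(h,z)-\ell(h_0,z)|\leq C+\gamma\Psi(z)
 \qquad\text{for all }h\in\cH_k,\ z\in\mathcal Z.
 \label{eq:cancel}
\end{equation}
The \emph{disagreement region} is $G=\{z:\ell(h,z)\neq\ell(h_0,z)\text{ for some }h\in\cH\}$. The next assumption says that the baseline can be degraded by a controlled amount. It fails in Proposition~\ref{prop:compact}. In our applications it is met by symmetric perturbations of $h_0$.

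\begin{assumption}[Scalable perturbations]
\label{ass:perturb}
There are finitely supported distributions $\nu_1,\nu_2,\ldots$ on $\cH$ and a constant $C_0$ such that $e_t(z)=\E_{h\sim\nu_t}\ell(h,z)-\ell(h_0,z)$ satisfies
\[
 0\leq e_t\leq C_0\,t\,\Psi,\qquad
 \liminf_{t\to\infty}e_t(z)/t>0\quad\text{for every }z\in G.
\]
\end{assumption}

A perturbation has little effect when $G$ is rare. The harm from a mistaken update must therefore shrink with the mass of $G$ as well.

\begin{lemma}[Localized paired gate]
\label{lem:gate}
Assume~\eqref{eq:cancel}. Fix $k$, $\beta>0$, and a measurable $F\subseteq\mathcal Z$. There is a procedure that takes any $h,g\in\cH_k$ and a fixed number of examples, and returns $h'\in\{h,g\}$ such that, for every $P\in\cP_\Psi$,
\begin{align}
 \E R_P(h')&\leq R_P(h)+k\beta\,P(F)\,P\Psi,\label{eq:harm}\\
 \E R_P(h')&\leq R_P(g)+\beta P\Psi+(1-P(F))^kR_P(h).\label{eq:progress}
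\end{align}
\end{lemma}

\begin{theorem}[Monotone wrapper]
\label{thm:wrapper}
Assume~\eqref{eq:cancel} and Assumption~\ref{ass:perturb}. Let $g_k\in\cH_k$ be arbitrary candidates, each computed from a fixed finite number of examples. There is a monotone rule such that, for every $P\in\cP_\Psi$,
\[
 r_1(P)<\infty,\qquad \lim_n r_n(P)\leq\liminf_k\E R_P(g_k).
\]
\end{theorem}

In \emph{regression}, $\cX\subseteq\R^d$ is a Borel set with at least two points, $\cH$ contains all measurable $f:\cX\to\R$, $h_0=0$, and $\cH_k=\{f:|f|\leq k\}$. The loss is $\ell(f(x),y)$ and $\Psi$ depends only on $y$. Consistency is then universal consistency. We say that the loss \emph{requires unbounded predictions} if for every $L$ there are labels $y_+,y_-$ with
\[
 \inf_{a\leq L}\ell(a,y_+)>\inf_a\ell(a,y_+),\qquad
 \inf_{a\geq-L}\ell(a,y_-)>\inf_a\ell(a,y_-).
\]

\begin{theorem}[Cancellation criterion]
\label{thm:criterion}
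Consider regression with a loss that is convex in the prediction.
\begin{enumerate}
\item[(a)] If contrasts cancel and Assumption~\ref{ass:perturb} holds, then a monotone consistent rule exists.
\item[(b)] If the loss requires unbounded predictions and a weakly monotone consistent rule exists, then contrasts cancel.
\end{enumerate}
\end{theorem}

A \emph{residual loss} is $\ell(a,y)=\phi(y-a)$, where $\phi:\R\to[0,\infty)$ is convex, $\phi(0)=0$, and $\phi(t)\to\infty$ as $|t|\to\infty$. We take $\Psi=1+\phi(y)$, so the only distributional assumption is $\E\phi(Y)<\infty$. Let $\phi'$ be the right derivative. The loss has \emph{regular tails} if $|\phi'|/\phi$ is eventually monotone in each tail.

\begin{corollary}[Growth threshold in expectation]
\label{cor:growth}
A residual loss with regular tails admits a monotone consistent regression rule if and only if
\begin{equation}
 \phi'(t)/\phi(t)\to0\qquad\text{as }|t|\to\infty.
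 \label{eq:subexp}
\end{equation}
For any residual loss violating~\eqref{eq:subexp}, no consistent rule is even weakly monotone.
\end{corollary}

\begin{proposition}[Growth threshold with high probability]
\label{prop:pathwise}
Fix $\varepsilon\in(0,1)$ and $N_0\geq1$. A residual loss admits a consistent $(\varepsilon,N_0)$-pathwise monotone regression rule if and only if $\phi$ is Lipschitz.
\end{proposition}

In \emph{linear prediction}, the rule must output $w\in\R^d$, which predicts $a=\langle w,x\rangle$. The loss is $|y-a|^p$ with $p\geq1$, or the hinge or logistic loss with $y\in\{\pm1\}$. For the last two losses set $p=1$.

\begin{theorem}[Moment threshold for linear prediction]
\label{thm:linear}
Let $\Gamma:[0,\infty)\to[0,\infty)$ be measurable with $\Gamma(s)\geq s^p$, and let $\Psi=1+|y|^p+\Gamma(\|x\|)$. If $\Gamma(s)/s^p\to\infty$ as $s\to\infty$, then a monotone consistent rule exists. Otherwise no consistent rule is weakly monotone.
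\end{theorem}

Appendices~\ref{app:wrapper} and~\ref{app:thresholds} prove the statements of this section.

\section{Least-Squares Sharpening}
\label{sec:ls}
For regression with squared loss, the tail can be cancelled exactly, and this gives the optimal rate. Let $[y]_B$ denote $y$ clipped to $[-B,B]$, and define
\begin{equation}
 \ell_B(a,y)=(a-[y]_B)^2+2(y^2-B^2)_+,\qquad
 L_B(f)=\E_P\ell_B(f(X),Y).
 \label{eq:surrogate}
\end{equation}
The unbounded term does not involve $a$, so it drops out of every paired contrast.

\begin{lemma}[Decreasing surrogate]
\label{lem:surrogate}
If $|a|\leq B\leq B'$, then $\ell_B(a,y)\geq\ell_{B'}(a,y)\geq(a-y)^2$.
\end{lemma}

For $|f|\leq B$, one fresh example therefore gives a nonnegative unbiased estimate $T$ of $L_B(f)-R_P(f)$. With a uniform random sign $\sigma$, the predictor $f+\sigma\sqrt T$ has expected \emph{true} risk exactly $L_B(f)$. No accurate estimate of the tail is needed. Put
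\[
 m_n=\E\max_{i\leq n}Y_i^2 .
\]

\begin{theorem}[Monotone least-squares wrapper]
\label{thm:rate}
Let $A$ be any regression learner on any input space, with learning curve $r^A$. There is a rule with black-box access to $A$ that is monotone for every $P$ with $\E Y^2<\infty$ and satisfies, for $N\geq4$,
\begin{equation}
 r_N(P)\leq r^A_{N'}(P)+128\,\frac{m_N}{N},
 \label{eq:rate}
\end{equation}
where $N'$ is the power of two in $(N/4,N/2]$. Moreover, $m_N/N\to0$.
\end{theorem}

\begin{proposition}[Optimality for every response law]
\label{prop:lower}
Fix an integer $c\geq1$, a law $\mu$ on $[0,\infty)$ with finite second moment, and a nonincreasing sequence $\omega_N$. Suppose that for every learner $A$ on $\cX=(0,1)$ some monotone rule satisfies
\[
 r_N(P)\leq\max_{N/c\leq j\leq N}r_j^A(P)+\omega_N
\]
for all $N\geq4$ and all $P$ with $|Y|\sim\mu$. Then $\omega_N\geq m_N/(16cN)$ for all $N\geq4$.
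\end{proposition}

The lower bound allows the rule to know $\mu$, which the rule of Theorem~\ref{thm:rate} does not need. The construction and proofs are in Appendix~\ref{app:ls}.

\section{Examples}
Table~\ref{tab:losses} lists consequences of Corollary~\ref{cor:growth} and Proposition~\ref{prop:pathwise}.

\begin{table}[h]
\caption{Existence of a universally consistent regression rule with each kind of monotonicity, assuming only $\E\phi(Y)<\infty$.}
\label{tab:losses}
\centering
\begin{tabular}{llcc}
\toprule
Growth & Loss $\phi(t)$ & In expectation & Pathwise\\
\midrule
Linear & absolute, pinball, Huber & yes & yes\\
Polynomial & $|t|^p$ with $p>1$, expectile & yes & no\\
Stretched exponential & $\cosh\sqrt{|t|}-1$ & yes & no\\
Exponential & $\cosh t-1$, \ $e^t-t-1$ & no & no\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Likelihood and margin losses are covered.}
For the hinge, logistic, and exponential losses with unrestricted scores, \eqref{eq:cancel} is immediate because there are only two labels. The constant predictors $\pm t$ satisfy Assumption~\ref{ass:perturb} for the first two, and $\pm\log t$ for the third. For the Poisson deviance $e^a-ay+y\log y-y$ with $\Psi=1+\ell(0,y)$, contrasts are linear in $y$ while $\Psi\sim y\log y$, and $\pm\log t$ again works. Theorem~\ref{thm:criterion}(a) applies in all four cases.

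\paragraph{Fast regression rates survive.}
The additive cost in~\eqref{eq:rate} is $O(1/N)$ for bounded responses, $O((\log N)/N)$ for sub-Gaussian responses, and $O(N^{2/q-1})$ when $\E|Y|^q<\infty$ for some $q>2$. One rule attains all three without being told which case holds.

\paragraph{Learnable problems can have no monotone learner.}
The next two problems are ruled out by Theorem~\ref{thm:linear} and Corollary~\ref{cor:growth}, respectively, although both can be learned.

\begin{proposition}[Consistency without monotonicity]
\label{prop:learnable}
Consistent rules exist for linear least squares under $\E\|X\|^2+\E Y^2<\infty$, and for regression on a finite $\cX$ with $\phi(t)=\cosh t-1$.
\end{proposition}

\section{Related Work and Limitations}
The closest result is the wrapper of \citet{bousquet2022}, which treats the zero--one loss at cost $O(\sqrt{(\log N)/N})$. We keep its staged structure and its decaying degradation. Test-based wrappers appear in \citet{viering2020} and \citet{mhammedi2021}. The latter covers bounded losses and gives monotonicity in expectation up to an additive term. For unbounded losses, exact monotonicity is known under particular data models, including optimally tuned ridge regression with isotropic Gaussian covariates \citep{nakkiran2021} and certain well-specified maximum likelihood estimators \citep{sellke2025}. \citet{patil2022} obtain monotonicity of the limiting risk in proportional asymptotics. We know of no earlier monotone universally consistent rule for unbounded regression, and no earlier form of the thresholds above.

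The paired gate and its localization follow \citet{ariq2026}. Subtracting a reference loss to weaken moment conditions is classical in robust statistics \citep{huber1967}. The aggregation step in Appendix~\ref{app:ls} is the standard progressive mixture rule \citep{yang2000,catoni2004}. Our impossibility proofs combine a hidden atom, as in \citet{bahadur1956}, with the condensation argument behind the uniform boundedness principle.

The monotone rules are randomized and deliberately degrade their output. Theorem~\ref{thm:wrapper} comes with no useful rate. Residual losses that satisfy~\eqref{eq:subexp} but are too irregular for Assumption~\ref{ass:perturb} remain unclassified. The negative results concern consistency in expectation and a starting index that does not depend on the distribution. Our pathwise notion concerns the deployed predictor, whereas \citet{mhammedi2021} averages its risk over a posterior. For squared loss the impossibility extends to finite-variance posteriors, as shown after the proof of Proposition~\ref{prop:pathwise}.

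\section{Conclusion}
Monotone learning does not need a bounded loss. For residual losses, pathwise guarantees require bounded paired contrasts, while guarantees in expectation require only contrasts that are negligible against the assumed moment. Under squared loss, the optimal additive cost of monotonicity has order $\E\max_{i\leq n}Y_i^2/n$. The optimal cost for other losses, and for rules restricted to linear predictors, is still unknown.

\appendix
\section*{Appendices}

\section{The Paired Gate and the Wrapper}
\label{app:wrapper}

\begin{proof}[Proof of Lemma~\ref{lem:gate}]
Take $C\geq1$ from~\eqref{eq:cancel} with $\gamma=\beta/4$, so that $|\ell(g,\cdot)-\ell(h,\cdot)|\leq2C+\beta\Psi/2$. Clip this contrast to $[-2C,2C]$ and let $\widehat D$ be its mean over $\lceil(4C/\beta)^2\rceil$ examples. As an estimate of $D=D_P(g,h)$, it has bias at most $\beta P\Psi/2$ and standard deviation at most $\beta/2$. Since $\Psi\geq1$,
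\[
 \E|\widehat D-D|\leq\beta P\Psi .
\]
Let $h^\circ=g$ if $\widehat D<0$ and $h^\circ=h$ otherwise. The worse hypothesis is chosen only when $|\widehat D-D|\geq|D|$. Hence
\[
 \E R_P(h^\circ)\leq\min\{R_P(h),R_P(g)\}+\beta P\Psi .
\]
Draw $k$ further examples. Return $h^\circ$ if at least one lies in $F$, and return $h$ otherwise. The first case is independent of $h^\circ$ and has probability $1-(1-P(F))^k\leq kP(F)$. Both inequalities follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wrapper}]
\emph{The degraded hypothesis.} Define
\[
 G_k=\{z:e_t(z)\geq t/k\text{ for all integers }t\geq k\}.
\]
These sets increase, and their union contains $G$. Set aside the first example $Z_1$. Draw $J$ with $\Pr(J=j)=2^{-j}$ for $j\geq1$, and then draw $W\sim\nu_{J\lceil\Psi(Z_1)\rceil}$. For $P\in\cP_\Psi$ and an independent $Z\sim P$, put
\[
 V=\E R_P(W),\qquad
 \Delta=V-R_P(h_0)=\E\,e_{J\lceil\Psi(Z_1)\rceil}(Z).
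\]
Assumption~\ref{ass:perturb} gives $0\leq\Delta\leq4C_0(P\Psi)^2<\infty$. On the event $\{J=k,\ Z\in G_k\}$ the integrand is at least $\Psi(Z_1)$. By independence,
\begin{equation}
 \Delta\geq2^{-k}P(G_k)\,P\Psi\qquad\text{for every }k.
 \label{eq:reserve}
\end{equation}

\emph{The rule.} At stage $k\geq1$, compute $g_k$ from a fresh block of examples. Obtain $h_k$ by applying Lemma~\ref{lem:gate} to $(h_{k-1},g_k)$ on another fresh block, with $F=G_k$ and $\beta_k=4^{-k}/(2k)$. All block sizes are deterministic. Given $n\geq1$ examples, let $k\geq0$ be the last stage that they complete. Output $W$ with probability $2^{-k}$ and $h_k$ otherwise. With $\bar R_k=\E R_P(h_k)$, the expected risk is
\[
 \rho_k=(1-2^{-k})\bar R_k+2^{-k}V .
\]

\emph{Monotonicity.} Apply~\eqref{eq:harm} conditionally on $(h_{k-1},g_k)$, and then use~\eqref{eq:reserve}:
\[
 \bar R_k-\bar R_{k-1}\leq\tfrac12\,4^{-k}P(G_k)P\Psi\leq2^{-k-1}\Delta .
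\]
Summing gives $\bar R_k\leq R_P(h_0)+\Delta/2$, that is, $V-\bar R_k\geq\Delta/2$ for all $k\geq0$. Therefore
\[
 \rho_k-\rho_{k-1}
 =(1-2^{-k})(\bar R_k-\bar R_{k-1})-2^{-k}(V-\bar R_{k-1})\leq0 .
\]
Also $\rho_0=V<\infty$.

\emph{The limit.} If $P(G_k)=0$ for every $k$, then all hypotheses have the same risk and there is nothing to prove. Otherwise $(1-P(G_k))^k\to0$, and~\eqref{eq:progress} gives
\[
 \rho_k\leq\E R_P(g_k)+\beta_kP\Psi+(1-P(G_k))^kV+2^{-k}V .
\]
The last three terms tend to zero.
\end{proof}

\section{Proofs of the Thresholds}
\label{app:thresholds}

\subsection{A hidden atom}
\begin{lemma}[Hidden-atom obstruction]
\label{lem:hidden}
Suppose there is a point $z_0$ with the following property. For every $K>0$ there are a measurable $\cB\subseteq\cH$ and a point $z_1$ such that
\begin{enumerate}
\item[(i)] $\inf_{\cH\setminus\cB}R_Q>\inf_\cH R_Q$ for every $Q=(1-\alpha)\delta_{z_0}+\alpha\delta_{z_1}$ with $0<\alpha<1$;
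\item[(ii)] for every $j\geq1$, some $z$ satisfies $\ell(h,z)\geq K(j+\Psi(z))$ for all $h\in\cB$.
\end{enumerate}
Then no consistent rule is weakly monotone.
\end{lemma}
\begin{proof}
Suppose that a consistent rule is monotone from $N_0$ onward. Fix $N\geq N_0$, put $K=4N2^{N(N+1)}$, and take $Q$ as in (i) with $\alpha=1/(2\Psi(z_1))$. By consistency and Markov's inequality, some $n\geq N$ satisfies $\Pr_Q(\widehat h_n\in\cB)\geq1/2$. Take $z$ from (ii) with $j=2n$, and set
\[
 \alpha'=\frac1{2n+\Psi(z)},\qquad Q_N=(1-\alpha')Q+\alpha'\delta_z .
\]
Then $Q_N\Psi\leq\Psi(z_0)+2$, and every $h\in\cB$ has $R_{Q_N}(h)\geq K$. With probability $(1-\alpha')^n\geq1/2$, all $n$ examples come from the component $Q$. Hence $r_n(Q_N)\geq K/4$, and monotonicity gives $r_N(Q_N)\geq K/4$.

Put $Q_N=\delta_{z_0}$ for $N<N_0$, and let $P=\sum_{N\geq1}2^{-N}Q_N$. Then $P\Psi\leq\Psi(z_0)+2$, so $P$ is admissible. The quantity $r_N(P)$ is the integral of a fixed nonnegative function against $P^{N+1}$, and $P\geq2^{-N}Q_N$. Thus
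\[
 r_N(P)\geq2^{-N(N+1)}r_N(Q_N)\geq N\qquad\text{for all }N\geq N_0 .
\]
This contradicts consistency, because $\inf_\cH R_P\leq P\Psi<\infty$.
\end{proof}

\subsection{Convex regression}
\begin{proof}[Proof of Theorem~\ref{thm:criterion}]
(a) Let $\mathcal F$ be the countable family of finite rational combinations of indicators of half-open dyadic cubes. We claim that $\inf_{\mathcal F}R_P=\inf_\cH R_P$ for all $P\in\cP_\Psi$.

If $R_P(f)<\infty$, convexity gives $\ell([f(x)]_k,y)\leq\ell(0,y)+\ell(f(x),y)$. Hence $R_P([f]_k)\to R_P(f)$ by dominated convergence. Each member of $\cH_k$ is a $P$-almost sure limit of members of $\mathcal F\cap\cH_k$. By~\eqref{eq:cancel}, their losses are dominated by $C+2\Psi$, so their risks converge as well. This proves the claim.

Choose deterministic $g_k\in\mathcal F\cap\cH_k$ so that every member of $\mathcal F$ occurs infinitely often. Then $\liminf_kR_P(g_k)=\inf_\cH R_P$, and Theorem~\ref{thm:wrapper} applies.

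(b) Suppose that~\eqref{eq:cancel} fails for some $k$ and $\gamma$. For each $j$ there are then $a_j\in[-k,k]$ and $y_j$ with
\[
 |\ell(a_j,y_j)-\ell(0,y_j)|>\gamma(j+\Psi(y_j)).
\]
The chord of $\ell(\cdot,y_j)$ between $0$ and $a_j$ has slope of absolute value at least $\gamma(j+\Psi(y_j))/k$. After reflecting the predictions if necessary, this slope is positive for infinitely many $j$. For these $j$, convexity and nonnegativity give
\[
 \ell(a,y_j)\geq\frac{\gamma(L-k)}k\,(j+\Psi(y_j))
 \qquad\text{whenever }a\geq L>k .
\]
Fix distinct $x_0,x_1\in\cX$ and any example $z_0$ with input $x_0$. Given $K$, choose $L$ with $\gamma(L-k)/k\geq K$, and set $\cB=\{f:f(x_1)>L\}$ and $z_1=(x_1,y_+)$. Condition (i) of Lemma~\ref{lem:hidden} holds by the choice of $y_+$. The points $(x_1,y_j)$ give (ii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:growth}]
A residual loss requires unbounded predictions, as labels of large absolute value show. By convexity, $|\phi'(y)|\leq\max_\pm|\phi(y\pm1)-\phi(y)|$. Hence~\eqref{eq:cancel} implies~\eqref{eq:subexp}, and Theorem~\ref{thm:criterion}(b) proves necessity.

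Now assume~\eqref{eq:subexp} and regular tails. Integrating $(\log\phi)'$ gives, for every $k$,
\begin{equation}
 \sup_{|a|\leq k}\left|\frac{\phi(y-a)}{\phi(y)}-1\right|\to0
 \qquad\text{as }|y|\to\infty .
 \label{eq:ratio}
\end{equation}
Since $\phi$ is locally bounded, \eqref{eq:cancel} follows.

We next show that, for some constant $C_1$,
\begin{equation}
 \phi(u+v)\leq C_1\Psi(u)\Psi(v)\qquad\text{for all }u,v\in\R .
 \label{eq:submult}
\end{equation}
If $uv\leq0$, then $u+v$ lies between $u$ and $v$, and convexity suffices. Suppose that $u,v>0$; the negative case is symmetric. The ratio $\phi'/\phi$ is eventually positive and monotone with limit zero, so it is eventually nonincreasing. Thus $\log\phi$ is concave on some $[t_0,\infty)$ with $t_0>0$ and $\phi(t_0)\geq1$. Concavity gives
\[
 \phi(u+v)\leq\phi(t_0+u+v)\leq\phi(t_0+u)\,\phi(t_0+v).
\]
By~\eqref{eq:ratio}, the ratio $\phi(t_0+u)/\Psi(u)$ is bounded. This proves~\eqref{eq:submult}.

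Choose $s_t>0$ with $\phi(s_t)+\phi(-s_t)=t$, and let $\nu_t$ be uniform on the two constant predictors $\pm s_t$. Then $e_t\geq0$ by convexity, and $e_t\leq C_1(1+t/2)\Psi$ by~\eqref{eq:submult}. Since $s_t\to\infty$, \eqref{eq:ratio} gives $e_t/t\to1/2$ pointwise. Assumption~\ref{ass:perturb} holds, and Theorem~\ref{thm:criterion}(a) applies.
\end{proof}

\subsection{Pathwise monotonicity}
\begin{proof}[Proof of Proposition~\ref{prop:pathwise}]
Let $\phi$ be $\Lambda$-Lipschitz, and use the candidates $g_k$ from the proof of Theorem~\ref{thm:criterion}(a). Contrasts within $\cH_k$ are bounded by $2k\Lambda$. By Hoeffding's inequality, a fresh block of fixed size estimates $D_P(g_k,h_{k-1})$ to within $1/k$, except with probability $\varepsilon2^{-k}$. Set $h_k=g_k$ if the estimate is at most $-1/k$, and $h_k=h_{k-1}$ otherwise. Output the hypothesis of the last completed stage. Whenever the estimate is accurate,
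\[
 R_P(h_k)\leq\min\{R_P(h_{k-1}),\,R_P(g_k)+2/k\}.
\]
Let $\kappa$ be the last inaccurate stage, or zero if there is none. Then $\Pr(\kappa=0)\geq1-\varepsilon$, which gives pathwise monotonicity. Also $\E\kappa<\infty$. After stage $\kappa$ the risks decrease to $\inf_\cH R_P$, and all risks are at most $R_P(0)+\Lambda\kappa$. Dominated convergence gives consistency.

Conversely, suppose that $\phi$ is not Lipschitz. By reflection we may assume $\phi'(t)\to\infty$ as $t\to\infty$. Take a consistent rule and $\eta>0$ with $1-4\eta>\varepsilon$. Fix distinct $x_0,x_1\in\cX$ and let $z_0=(x_0,0)$.

Choose $L$ so that, on $N_0$ copies of $z_0$, the output lies in $[-L,L]$ at both $x_0$ and $x_1$ with probability at least $1-\eta$. Choose $y_1$ with $\phi(y_1-a)\geq1$ for all $a\geq-L-1$. Let $Q$ put mass $\eta/N_0$ on $(x_1,y_1)$ and the rest on $z_0$. The Bayes risk of $Q$ is zero, so some $n>N_0$ has $\widehat h_n(x_1)<-L-1$ with probability at least $1-\eta$. Thus the event
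\[
 \mathcal E=\bigl\{|\widehat h_{N_0}(x_0)|\leq L,\ 
 |\widehat h_{N_0}(x_1)|\leq L,\ \widehat h_n(x_1)<-L-1\bigr\}
\]
has probability at least $1-3\eta$ under $Q$.

For $y\geq L$, let $P=(1-\eta/n)Q+(\eta/n)\delta_{(x_1,y)}$. Under $P$, the event $\mathcal E$ has probability at least $1-4\eta>\varepsilon$. On this event,
\[
 R_P(\widehat h_n)-R_P(\widehat h_{N_0})
 \geq\frac\eta n\bigl[\phi(y+L+1)-\phi(y+L)\bigr]-C,
\]
where $C=\sup_{|f|\leq L}R_Q(f)$ does not depend on $y$. The right side is positive for large $y$.
\end{proof}

For squared loss, the same argument applies to risks averaged over finite-variance posteriors. Use the posterior means, which are consistent by Jensen's inequality. Enlarge $L$ so that it also bounds the two posterior variances at time $N_0$. These add at most $L$ to $C$, and the variances at time $n$ only increase the displayed difference.

\subsection{Linear prediction}
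\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Let $h_0=0$, let $\cH_k$ be the Euclidean ball of radius $k$, and let $u_1,\ldots,u_d$ be the standard basis.

Suppose that $\Gamma(s)/s^p\to\infty$. For every $\gamma>0$ there is $C_\gamma$ with
\[
 \bigl||y-a|^p-|y|^p\bigr|\leq\gamma|y|^p+C_\gamma|a|^p .
\]
The hinge and logistic losses are $1$-Lipschitz, so their contrasts are at most $|a|$. On $\cH_k$ we have $|a|^p\leq k^p\|x\|^p$. For each $\gamma'>0$, this is at most a constant plus $\gamma'\Gamma(\|x\|)$. Hence~\eqref{eq:cancel} holds.

Let $\nu_t$ be uniform on the $2d$ vectors $\pm t^{1/p}u_i$. Convexity gives $e_t\geq0$, and
\[
 e_t\leq2^p(1+|y|^p+t\|x\|^p)\leq2^pt\Psi .
\]
The ratio $e_t/t$ tends to $d^{-1}\sum_i|x_i|^p$ for the power losses, and to half of this for the other two. The limit is positive on $\{x\neq0\}$, which contains $G$. So Assumption~\ref{ass:perturb} holds. The risk is finite and convex in $w$, hence continuous. Apply Theorem~\ref{thm:wrapper} to candidates that list every rational vector infinitely often.

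If $\Gamma(s)/s^p\not\to\infty$, there is $c$ with $\Gamma(s)\leq cs^p$ for arbitrarily large $s$. Given $K$, choose $L>0$ with $L^p=(c+1)K$, and put $\cB=\{w:w_1>L\}$. Use the following points in Lemma~\ref{lem:hidden}:
\[
\begin{array}{llll}
 \text{power losses:}&z_0=(0,0),&z_1=(u_1,2L),&z=(su_1,0);\\[2pt]
 \text{hinge and logistic:}&z_0=(0,1),&z_1=(u_1/(2L),1),&z=(su_1,-1).
\end{array}
\]
The loss at $z_0$ does not depend on $w$. The loss at $z_1$ has infimum zero and is bounded away from zero outside $\cB$. This gives (i). On $\cB$ the loss at $z$ is at least $(Ls)^p$, while $j+\Psi(z)\leq j+2+cs^p\leq(c+1)s^p$ for a suitable large $s$. This gives (ii).
\end{proof}

\section{Least-Squares Proofs}
\label{app:ls}

\begin{proof}[Proof of Lemma~\ref{lem:surrogate}]
The map $B\mapsto\ell_B(a,y)$ is continuous and equals $(a-y)^2$ for $B\geq|y|$. For $|a|\leq B<|y|$, its derivative is $2(B-a\operatorname{sgn}y)-4B\leq0$.
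\end{proof}

The following standard lemma is included for completeness.

\begin{lemma}[Progressive mixture]
\label{lem:mix}
Given $f,g$ with values in $[-B,B]$ and $n$ fresh examples, one can compute a convex combination $\widehat f$ of $f$ and $g$ such that
\[
 \E L_B(\widehat f)\leq\min\{L_B(f),L_B(g)\}+6B^2/n .
\]
\end{lemma}
\begin{proof}
The case $B=0$ is trivial. Put $\eta=1/(8B^2)$ and, for $h\in\{f,g\}$,
\[
 w_i(h)=\exp\Bigl(-\eta\sum_{j<i}\ell_B(h(X_j),Y_j)\Bigr).
\]
Let $S_i=w_i(f)+w_i(g)$ and $\widehat f_i=(w_i(f)f+w_i(g)g)/S_i$. This mixture depends on the data only through the bounded paired contrasts. The function $a\mapsto\exp(-\eta\ell_B(a,y))$ is concave on $[-B,B]$, because $(a-[y]_B)^2\leq1/(2\eta)$ there. Therefore
\[
 \exp\bigl(-\eta\ell_B(\widehat f_i(X_i),Y_i)\bigr)\geq S_{i+1}/S_i .
\]
Multiply over $i\leq n$, and use $S_1=2$ and $S_{n+1}\geq w_{n+1}(h)$. The cumulative loss of the $\widehat f_i$ then exceeds that of either $h$ by at most $8B^2\log2\leq6B^2$. Take expectations, noting that $\widehat f_i$ is independent of $(X_i,Y_i)$. Jensen's inequality for $\widehat f=n^{-1}\sum_{i\leq n}\widehat f_i$ finishes the proof.
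\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
If $H$ is the distribution function of $Y^2$, then $m_n=\int_0^\infty(1-H(t)^n)\,dt$. Hence $m_n$ is nondecreasing and concave in $n$, with $m_0=0$. In particular $m_{n+1}-m_n\leq m_n/n$. Since $(1-H^n)/n\leq1-H$, dominated convergence gives $m_n/n\to0$.

\emph{The rule.} We use two training streams, one validation stream, and one extra example $(X',Y')$, all independent. Start with $f_{-1}=0$ and $B_{-1}=0$. At stage $k\geq0$, put $n=2^k$ and proceed as follows.
\begin{enumerate}
\item Let $U_k$ and $U_k'$ be the largest values of $|Y|$ among the first $n$ examples of the two training streams. Set $B_k=\min\{U_k,U_k'\}$ and $\overline B_k=\max\{U_k,U_k'\}$. Note that $B_k\geq B_{k-1}$.
\item Run $A$ on these $2n$ examples to obtain $\widetilde g_k$, and set $g_k=[\widetilde g_k]_{B_k}$.
\item Obtain $f_k$ from $f_{k-1}$ and $g_k$ by Lemma~\ref{lem:mix}, with $B=B_k$ and $n$ new validation examples. Then $|f_k|\leq B_k$.
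\end{enumerate}
The output of stage $k$ is
\[
 f_k+\sigma\sqrt{T_k+6\overline B_k^2/n},\qquad
 T_k=\ell_{B_k}(f_k(X'),Y')-(f_k(X')-Y')^2,
\]
where $\sigma$ is an independent uniform sign. Lemma~\ref{lem:surrogate} gives $T_k\geq0$. Stages $0,\ldots,k$ and this output use $2n+(2n-1)+1=4n$ examples. Given $N\geq4$ examples, use the largest $k$ with $4\cdot2^k\leq N$. For $1\leq N\leq3$, output the constant $\sigma\sqrt{13}\,Y_1$.

\emph{The risk of a stage.} Adding $\sigma s$ to a predictor increases its expected risk by exactly $s^2$. Also $\E[T_k\mid f_k,B_k]=L_{B_k}(f_k)-R_P(f_k)$ and $\E\overline B_k^2=m_{2n}$. The expected risk of stage $k$ is therefore
\begin{equation}
 \rho_k=\E L_{B_k}(f_k)+6m_{2n}/n .
 \label{eq:stage}
\end{equation}
The rule for $N\leq3$ has expected risk $14\,\E Y^2$. This agrees with~\eqref{eq:stage} at $k=-1$ and $n=1/2$, because $L_0(0)=2\,\E Y^2$.

Since $B_k^2+\overline B_k^2=U_k^2+(U_k')^2$, we have $\E B_k^2=2m_n-m_{2n}$. Apply Lemma~\ref{lem:mix} conditionally on $(f_{k-1},g_k,B_k)$ and substitute in~\eqref{eq:stage}. The terms in $m_{2n}$ cancel, leaving
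\begin{equation}
 \rho_k\leq\E\min\{L_{B_k}(f_{k-1}),L_{B_k}(g_k)\}+12m_n/n .
 \label{eq:key}
\end{equation}

\emph{Monotonicity.} Lemma~\ref{lem:surrogate} gives $L_{B_k}(f_{k-1})\leq L_{B_{k-1}}(f_{k-1})$. By~\eqref{eq:key} and then~\eqref{eq:stage},
\[
 \rho_k\leq\E L_{B_{k-1}}(f_{k-1})+12m_n/n=\rho_{k-1}.
\]

\emph{The rate.} Clipping is $1$-Lipschitz, so for an independent response $Y$,
\[
 \E L_{B_k}(g_k)\leq r^A_{2n}(P)+2\,\E(Y^2-B_k^2)_+ .
\]
Moreover,
\[
 \E(Y^2-B_k^2)_+\leq2\,\E(Y^2-U_k^2)_+=2(m_{n+1}-m_n)\leq2m_n/n .
\]
Thus~\eqref{eq:key} gives $\rho_k\leq r^A_{2n}(P)+16m_n/n$. Finally, $N/8<n\leq N/4$, so $2n=N'$ and $m_n/n\leq8m_N/N$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $X$ be uniform on $(0,1)$, and let $q$ be a nonnegative nonincreasing function with $q(X)\sim\mu$. Fix $N\geq4$, and put $M=2cN$ and $\alpha=1/(2M)$. Define $g_\pm(x)=\pm q(x)$ for $x\leq\alpha$, and $g_\pm(x)=q(x)$ otherwise. Let $P_\pm$ be the law of $(X,g_\pm(X))$.

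Let $A$ output $g_+$ on samples of size at most $N$, and $g_-$ on larger samples. The corresponding monotone rule satisfies
\[
 r_M(P_+)\leq r_N(P_+)\leq\omega_N,\qquad
 r_M(P_-)\leq\omega_M\leq\omega_N .
\]
With probability at least $1/2$, none of the $M$ inputs lies in $(0,\alpha]$. On that event the samples under $P_+$ and $P_-$ coincide. Since $\frac12[(a-q)^2+(a+q)^2]\geq q^2$, averaging the two risks gives
\[
 \omega_N\geq\frac12\int_0^\alpha q^2\geq\frac{\alpha N}2\int_0^{1/N}q^2 .
\]
The second inequality holds because $q$ is nonincreasing and $\alpha\leq1/N$. Also
\[
 m_N\leq q(1/N)^2+N\int_0^{1/N}q^2\leq2N\int_0^{1/N}q^2 .
\]
Hence $\omega_N\geq\alpha m_N/4=m_N/(16cN)$.
\end{proof}

\section{Consistent Rules in the Negative Cases}
\begin{proof}[Proof of Proposition~\ref{prop:learnable}]
Let $b_n=\log\log(n+20)$. Each rule below uses finitely many empirical averages, with the contribution of large examples set to zero. The summands are $O(\log n)$, and their means converge to the untruncated moments. By Hoeffding's inequality, outside an event of probability $O(1/n)$ all averages are within $n^{-1/4}$ of their means.

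For least squares, estimate $\Sigma=\E XX^\top$ and $v=\E XY$ using the examples with $\|X\|+|Y|\leq b_n$. Output $\widehat w=(\widehat\Sigma+I/b_n)^{-1}\widehat v$. Almost surely the inputs lie in the range of $\Sigma$, on which $\Sigma$ is invertible. Outside the exceptional event, $\widehat w$ therefore converges uniformly to the risk minimizer $\Sigma^+v$. On that event, $\|\widehat w\|\leq b_n^3$ and the risk is $O(b_n^6)$.

For $\phi=\cosh-1$, put $c_x^\pm=\E[e^{\pm Y}\mathbf 1\{X=x\}]$. Then
\[
 R_P(f)=\tfrac12\sum_x\bigl(c_x^+e^{-f(x)}+c_x^-e^{f(x)}\bigr)-1 .
\]
At inputs of positive mass, the minimizer is $\frac12\log(c_x^+/c_x^-)$. Estimate $c_x^\pm$ using the examples with $|Y|\leq b_n$, and clip the plug-in prediction to $[-b_n,b_n]$. Predict zero where no example is retained. Outside the exceptional event, the predictions at inputs of positive mass converge uniformly to the minimizer. On that event the risk is $O(e^{b_n})$.

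In both cases the exceptional event contributes $o(1)$ to the expected risk.
\end{proof}

\end{document}
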